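# The Exact Number of Steps for Fully Discrete Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many steps the exponential-integrator diffusion sampler needs when its time grid and its training method may be chosen freely. The conditional density is a Gaussian of variance $v$ times a positive $\beta$-Hölder factor in $D=d_x+d_y$ variables. In this model, Zhu (2026) obtained Kullback–Leibler (KL) error $\widetilde O(n^{-2\beta/(D+2\beta)})$ from $n$ observations, using polynomially many steps and ReLU networks with output envelope of order $\sqrt{\log n}/\sigma_t$. For the same sampler and an envelope of the same order, we show that the least number of steps attaining this rate is
$$
\left\lceil \log_{1+\beta}\!\left(\frac{2\beta}{D+2\beta}\cdot\frac{\log n}{\log\log n}\right)+\mathbf 1\{v\ne1\}+o(1)\right\rceil .
$$
Maximum likelihood on a doubly exponential grid attains the rate with this many steps, and a plug-in estimator does so without logarithmic loss. With fewer steps, every grid and every training method miss the rate by a power of $n$, even if the target is known. The reason is that $N$ steps with envelope $M/\sigma_t$ can reach total-variation error about $M^{1-(1+\beta)^N}$, and no less in the worst case.

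## 1 Introduction

A discrete diffusion sampler alternates a learned displacement with an injection of Gaussian noise. The usual analysis treats this chain as a numerical scheme: the network estimates the score, and the steps must be short enough to follow the reverse diffusion. The chain is also a statistical model in its own right, whose network can be fitted to the steps actually taken. We study how many steps this model needs for accurate conditional generation.

### 1.1 Prior Art

**Statistical Rates.** Oko et al. (2023) and Dou et al. (2024) show that diffusion models estimate smooth densities at nearly optimal and optimal rates, respectively. Fu et al. (2024) and Tang et al. (2025) treat conditional densities, and Gao and Jiao (2026) include Euler sampling. Our starting point is Zhu (2026), who trains a conditional network by denoising on the sampling grid. With $\varepsilon_n:=n^{-\beta/(D+2\beta)}$, that paper obtains KL error $O(\varepsilon_n^2\log^{\max\{19,\beta+2\}}n)$ in $O(\varepsilon_n^{-2}\log n)$ steps.

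**Step Counts with Given Scores.** For the closely related DDPM sampler in fixed dimension, $\widetilde O(1/\varepsilon)$ steps give total-variation (TV) error $\varepsilon$ (Li and Yan, 2025). Jiao et al. (2025) prove a corresponding lower bound for exact scores and standard schedules. Samplers with a rejection mechanism need only polylogarithmically many score evaluations (Chen et al., 2026a), and their optimal dependence on dimension is known up to logarithms (Xun and Price, 2026; Chen et al., 2026b). All these results assume that the network approximates the score, so they do not limit what a differently trained network can do.

**Training for the Sampler.** Distillation and consistency training fit networks for few-step generation (Salimans and Ho, 2022; Song et al., 2023). Tzen and Raginsky (2019) study the expressiveness of continuous-time diffusions with neural drifts. At the other extreme, a single generator followed by Gaussian noise can be nearly minimax (Kwon and Chae, 2024). Such a generator moves its input polynomially farther than the noise does, which the output envelope of a diffusion network forbids.

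### 1.2 Motivation and Challenges

Zhu (2026) adapts the training times and loss weights to the grid, but the regression target is still the continuous-time score. The resulting step count could therefore be a cost of the sampler or a cost of the loss. This suggests the following question, which to our knowledge has not been studied:

> *What is the least number of steps with which this sampler, driven by a network obeying the same envelope, can attain the statistical rate?*

There are two difficulties. An upper bound must work on grids so coarse that the chain no longer resembles the reverse diffusion, and it must use a network small enough to learn. A lower bound must cover every grid and every admissible drift, however irregular.

### 1.3 Main Contribution

1. *Doubly exponential convergence.* With envelope $M/\sigma_t$, one step can refine the resolution of the generated law from $b$ to about $b^{1+\beta}/M$. We realize these steps by a ReLU network and learn it from data (Proposition 2 and Theorem 3).
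2. *A lower bound for every training method.* For one fixed target, no grid and no admissible drift can refine the resolution appreciably faster (Theorem 4).
3. *The exact step count.* The two bounds meet at an explicit threshold $\lambda_n$. They identify the least number of steps as $\lceil\lambda_n\rceil$, except when $\lambda_n$ is within $o(1)$ of an integer (Theorem 5).

**Notation.** We write $d:=d_x\ge1$, $\sigma_t^2:=1-e^{-2t}$ and
$$E_N:=(1+\beta)^N-1.$$
The Euclidean norm is $\|\cdot\|$. Constants $C,c>0$ depend only on the model parameters and may change between lines. The notation $\widetilde O$ hides powers of $\log n$. Statements involving $n$ hold for all sufficiently large $n$.

## 2 Problem Setup

### 2.1 Density Model

Fix $v>0$, $\beta>0$ and $B>1$. Let $\gamma$ and $\gamma_d$ be the densities of $\mathcal N(0,v)$ and $\mathcal N(0,vI_d)$. The norm $\|f\|_{\mathcal H^\beta}$ is the largest supremum norm of a derivative of order at most $\lfloor\beta\rfloor$, plus, for noninteger $\beta$, the largest $(\beta-\lfloor\beta\rfloor)$-Hölder constant of a top-order derivative. Define
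$$
\mathcal Q:=\Big\{f:\mathbb R^D\to[1/B,\infty)\ :\ \|f\|_{\mathcal H^\beta}\le B,\quad \int\gamma_d(x)f(x,y)\,dx=1\text{ for all }y\Big\}.
$$

**Assumption 1.** The pairs $(x^i,y^i)$, $i\le n$, are i.i.d. The condition $y$ has an arbitrary law on a compact set $\mathcal Y\subset\mathbb R^{d_y}$, and $q_0(x\mid y)=\gamma_d(x)f(x,y)$ for some $f\in\mathcal Q$.

This is Assumption 1 of Zhu (2026) with $v=1/C_2$, after the normalization in Appendix A.1 of that paper.

### 2.2 Sampler and Network Class

Let $0=t_0<\dots<t_N=T$, $h_k:=t_k-t_{k-1}$ and $s_k:=s(\cdot,\cdot,t_k)$. The sampler draws $\widehat x_N\sim\mathcal N(0,I_d)$ and sets
$$
\widehat x_{k-1}=e^{h_k}\widehat x_k+2(e^{h_k}-1)\,s_k(\widehat x_k,y)+\sqrt{e^{2h_k}-1}\;\xi_k,\qquad k=N,\dots,1, \tag{1}
$$
with independent standard Gaussian vectors $\xi_k$. We denote the density of $\widehat x_0$ by $p_s(\cdot\mid y)$. The function $s$ need not be a score, but it must obey the envelope
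$$
\sup_{x,y}\|s(x,y,t)\|_\infty\le M/\sigma_t . \tag{2}
$$
Thus $M$ bounds the noise prediction $-\sigma_ts$.

Let $\mathcal F$ be the class of ReLU networks in $(x,y,t)$ that satisfy (2) and have width at most $K\log^7K$, depth at most $\log^4K$, and at most $K\log^9K$ nonzero parameters, each of magnitude at most $\exp(\log^4K)$. We take
$$
K=n^{D/(D+2\beta)}\log^{C_K}n,\qquad C_*\sqrt{\log n}\le M\le n, \tag{3}
$$
where $C_K$ and $C_*$ are sufficiently large constants. For $M\asymp\sqrt{\log n}$, this is the class of Zhu (2026), with $K$ enlarged by a polylogarithmic factor.

### 2.3 Likelihood and Denoising Loss

Given $x_0=x$, run the forward chain $x_k=e^{-h_k}x_{k-1}+\sigma_{h_k}\zeta_k$ with independent standard Gaussian vectors $\zeta_k$. Put $\theta_k:=2\sqrt{\tanh(h_k/2)}\le\sqrt{2h_k}$ and
$$
\Lambda:=\tfrac12\|x_N\|^2+\tfrac d2\log(2\pi)+dT+\sum_{k=1}^N\Big[\theta_k\,\zeta_k^\top s_k(x_k,y)+\tfrac12\theta_k^2\|s_k(x_k,y)\|^2\Big].
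$$
The next identity is the likelihood formula of Sohl-Dickstein et al. (2015), specialized to (1).

**Lemma 1.** $p_s(x\mid y)=\mathbb E\,e^{-\Lambda}$.

*Proof.* We have $x_{k-1}-e^{h_k}x_k-2(e^{h_k}-1)s_k=-\sqrt{e^{2h_k}-1}\,(\zeta_k+\theta_ks_k)$. Hence the ratio of the $k$th transition density of (1) to the forward transition density is $\exp(-dh_k-\theta_k\zeta_k^\top s_k-\theta_k^2\|s_k\|^2/2)$. Multiply these ratios by the initial Gaussian density and integrate over the forward chain. ∎

Gaussian regression gives $\mathbb E[\zeta_k\mid x_k]=-\sigma_{h_k}\nabla\log q_{t_k|0}(x_k\mid x)$, where $q_{t|0}$ is the forward transition density. Up to a term free of $s$, it follows that
$$
\mathbb E\Lambda=\sum_{k=1}^N\frac{\theta_k^2}2\,\mathbb E\Big\|s_k(x_k,y)-\frac{1+e^{-h_k}}2\nabla\log q_{t_k|0}(x_k\mid x)\Big\|^2 .
$$
This is the denoising loss of Zhu (2026), apart from factors $1+O(h_k)$. Maximum likelihood replaces the average $\mathbb E\Lambda$ over the artificial noise by $-\log\mathbb Ee^{-\Lambda}$.

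## 3 Learning a Few-Step Sampler from Data

### 3.1 Approximation on a Doubly Exponential Grid

Set $r:=1$ if $v=1$, and $r:=\sqrt{\log n}$ otherwise. For a constant $C_0\ge1$ fixed in Appendix A, define
$$
b_N:=\frac{C_0r}{M},\qquad b_k:=\frac{C_0\,b_{k+1}^{1+\beta}}{M}\quad(k<N),\qquad e^{2h_k}-1:=\frac{vb_k^2}{v+b_k^2}. \tag{4}
$$
The noise added in step $k$ has size about $b_k$. The accuracy of this grid is governed by
$$
\delta_N:=b_1^\beta=r^{\beta(1+\beta)^{N-1}}(C_0/M)^{E_N}. \tag{5}
$$
Let $N_n$ be the least $N\ge1$ with $\delta_N\le\varepsilon_n$.

**Proposition 2 (Approximation).** Assume (3), and use the grid (4) with $N\le N_n$. For every $f\in\mathcal Q$, there are a network $\widetilde s\in\mathcal F$ and a conditional density $\bar p=\gamma_d\bar g$ such that
$$
\frac1{2B}\le\bar g\le2B,\qquad \|\bar g-f\|_\infty\le C(\delta_N+\varepsilon_n),\qquad \sup_{y\in\mathcal Y}\mathrm{KL}(\bar p\,\|\,p_{\widetilde s})\le n^{-4}.
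$$

**Proof Idea.** Suppose the current law agrees with the target down to length scale $b$. The remaining error has height $b^\beta$ and oscillates on that scale, so moving points by about $b^{1+\beta}$ removes it. The envelope permits this displacement in a step whose noise is only $b^{1+\beta}/M$. We transport to a slightly sharpened target, so that the new noise damages only the new, finer scale. Appendix A gives the proof.

### 3.2 Finite-Sample Guarantees

**Theorem 3 (Estimation with $N$ steps).** Suppose Assumption 1 and (3) hold, and use the grid (4) with $N\le N_n$. Each of the following holds with probability at least $1-C/n$.

(a) A plug-in estimator $\widehat s\in\mathcal F$, defined in Appendix B.1, satisfies
$$\mathbb E_y\mathrm{KL}(q_0\|p_{\widehat s})\le C(\varepsilon_n^2+\delta_N^2).$$

(b) Let $\widehat s\in\mathcal F$ be any estimator that maximizes $\sum_i\log p_s(x^i\mid y^i)$ over $\mathcal F$ to within $1$. With $e_n^2:=\varepsilon_n^2\log^Cn+\delta_N^2$,
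$$\mathbb E_y\mathrm{TV}^2(q_0,p_{\widehat s})\le Ce_n^2,\qquad \mathbb E_y\mathrm{KL}(q_0\|p_{\widehat s})\le CNM^2e_n^2.$$

In particular, for $M\asymp\sqrt{\log n}$ and $N=N_n$, maximum likelihood has KL error $\widetilde O(\varepsilon_n^2)$.

**Proof Idea.** Part (a) applies Proposition 2 to a least-squares estimate of $f$. Part (b) combines the proposition with a covering bound for the output densities. See Appendix B.

## 4 From Approximation Limits to the Exact Step Count

### 4.1 A Lower Bound for Every Grid and Drift

**Theorem 4 (Error of any $N$-step sampler).** There is a function $f^*\in\mathcal Q$, independent of $y,n,N$ and $M$, with the following property. Take any grid with $N\ge1$ steps, any measurable $s$ satisfying (2), and any $y$. Put $\Delta:=\mathrm{TV}(\gamma_df^*,p_s(\cdot\mid y))$.

(a) For every $M\ge16$,
$$\Delta\ge M^{-E_N}(\log M)^{-C(1+\beta)^N}.$$

(b) If $M\ge\sqrt{\log n}$ and $\Delta\le\varepsilon_n^{1/2}$, then
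$$\Delta\ge r^{\beta(1+\beta)^{N-1}}M^{-E_N}(\log M)^{-C(1+\beta)^N}.$$

**Proof Idea.** The target oscillates at every dyadic frequency $\omega$, with amplitude about $\omega^{-\beta}$. Noise of size $b$ erases frequencies well above $1/b$. To restore them, the later steps must move points by about $b^{1+\beta}$, and the envelope then forces those steps to add noise of size $b^{1+\beta}/M$. If $v\ne1$, the sampler must also move the Gaussian tails by a distance of order $\sqrt{\log n}$, which produces the factor $r$. See Appendix C.

The bound holds for each sampler separately, so it covers data-dependent grids. It also covers early stopping, since omitting the final step gives a sampler of the form (1)–(2) on the shifted grid $t_k-t_1$.

### 4.2 The Step Count

Put $M_{\mathrm{eff}}:=Mr^{-\beta/(1+\beta)}$ and
$$
\lambda_n:=\log_{1+\beta}\frac{\log(M/\varepsilon_n)}{\log M_{\mathrm{eff}}}.
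$$

**Theorem 5 (Exact number of steps).** Suppose Assumption 1 and (3) hold, and fix $\eta>0$.

(a) We have $N_n\le\lceil\lambda_n+\eta\rceil$. Hence at most $\lceil\lambda_n+\eta\rceil$ steps suffice for $\mathbb E_y\mathrm{KL}(q_0\|p_{\widehat s})\le C\varepsilon_n^2$, with probability at least $1-C/n$.

(b) There is $c_\eta>0$ such that, for $q_0=\gamma_df^*$, every sampler (1)–(2) with $1\le N\le\lambda_n-\eta$ has $\mathbb E_y\mathrm{TV}(q_0,p_s)\ge\varepsilon_n^{1-c_\eta}$.

For $M=C_*\sqrt{\log n}$,
$$
\lambda_n=\log_{1+\beta}\!\left(\frac{2\beta}{D+2\beta}\cdot\frac{\log n}{\log\log n}\right)+\mathbf 1\{v\ne1\}+o(1).
$$

*Proof.* See Appendix C.2. By Pinsker's inequality, the same threshold applies to the KL and TV errors.

**Remark 1 (A fixed number of steps).** Fix $N$ and let $M=n^a$, where $0<aE_N<\beta/(D+2\beta)$. By Theorems 3 and 4(a), the best worst-case TV error is $n^{-aE_N}$ up to logarithms. At the other end, one step attains the statistical rate when $M\ge Cn^{1/(D+2\beta)}\sqrt{\log n}$. The envelope thus interpolates between diffusion samplers and one-step generators.

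**Remark 2 (The cost of using the score).** Drive (1) by the exact score $-x$ of a standard Gaussian target. The excess variance then satisfies $w_N=0$ and $w_{k-1}=(2-e^{h_k})^2w_k+2(e^{h_k}-1)^2$. If $T\ge1$ and all $h_k\le1/2$, this gives $w_0\ge c\sum_{t_k\le1}h_k^2\ge c/N$. The true score therefore needs at least $c/\varepsilon_n$ steps, as in Jiao et al. (2025).

## 5 Discussion

The polynomial step count of the exponential integrator comes from driving it with the score. A network fitted to the sampler reaches the same statistical rate in about $\log\log n/\log(1+\beta)$ steps, and no training method can use fewer. Smoothness determines both the rate and the number of steps.

The results are asymptotic, the dimension is fixed, and the grid uses $\beta$ and $v$. As in Zhu (2026), we do not analyze the cost of optimization or of averaging over the artificial noise. It remains open whether a least-squares objective attains the threshold. Another question is how many noise paths an importance-weighted version of Lemma 1, in the sense of Burda et al. (2016), would need.

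### AI Use Statement

This paper, including its proofs, was produced by an AI system.

# Appendix

Throughout, let
$$\Omega:=n^{1/(D+2\beta)},\qquad R:=\sqrt{28\max\{1,v\}\log n},\qquad \mathcal X:=[-R,R]^d.$$
Then $\Omega^{-\beta}=\varepsilon_n$ and $\Omega^D=n\varepsilon_n^2$. If $x$ has law $\gamma_d$ or $\mathcal N(0,I_d)$, splitting the Gaussian exponent in half gives
$$
\mathbb E\big[(1+\|x\|^2)\mathbf 1\{x\notin\mathcal X\}\big]\le Cn^{-7}. \tag{6}
$$

## A Proof of Proposition 2

We first build an exact chain and then approximate its drift by a network. The sharpening operator is the iterated bias correction used for Gaussian mixtures by Kruijer et al. (2010). The transports are conditional quantile maps, as in Rosenblatt (1952). Alternating correction and smoothing on doubly exponential scales is reminiscent of Moser (1961).

### A.1 One-Dimensional Estimates

For a bounded function $g$ on $\mathbb R$, write $\langle g\rangle:=\int\gamma g$. Let $P_bg(x):=\mathbb Eg(x+bZ)$, where $Z\sim\mathcal N(0,1)$. Fix an integer $J$ with $2J>\beta+1$. For $0<b\le1$, set $a_b:=(1+b^2/v)^{-1/2}$ and
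$$
H_b:=\sum_{i=0}^{J-1}(I-P_b)^i,\qquad A_b:=P_bH_b=I-(I-P_b)^J,
$$
$$
\bar A_bg:=A_bg+\langle g-A_bg\rangle,\qquad \bar H_bg(x):=(H_bg)(x/a_b)+\langle g-A_bg\rangle .
$$
The transition $x\mapsto a_b(x+bZ)$ is reversible with respect to $\gamma$. It therefore sends the density $\gamma g$ to $\gamma\,Q_bg$, where $Q_bg(x):=\mathbb Eg(a_b(x+bZ))$. The definitions give
$$
Q_b\bar H_b=\bar A_b,\qquad \langle\bar H_bg\rangle=\langle\bar A_bg\rangle=\langle g\rangle. \tag{7}
$$
For a function $e$ with $\langle e\rangle=0$, define
$$\mathcal Ie(x):=\frac1{\gamma(x)}\Big|\int_{-\infty}^x\gamma e\Big|=\frac1{\gamma(x)}\Big|\int_x^\infty\gamma e\Big|.$$

**Lemma 6 (Smoothing and sharpening).** If $\|g\|_{\mathcal H^\beta}\le1$, then
$$
\|A_bg-g\|_\infty+\|\bar A_bg-g\|_\infty\le Cb^\beta,\qquad \|\bar H_bg-g(\cdot/a_b)\|_\infty\le Cb^{\min\{\beta,1\}},
$$
$$
\mathcal I(\bar A_bg-g)\le Cb^{1+\beta},\qquad \mathcal I(\langle g\rangle-g)\le C,\qquad \mathcal I(\bar H_bg-g)(x)\le C(b+b^2|x|).
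$$

*Proof.* We can write $(I-P_b)^Jg(x)=\int g(x+bu)\,\nu(du)$ for a fixed signed measure $\nu$ with finite absolute moments. Since $I-P_b$ lowers the degree of a polynomial by two, $\nu$ annihilates polynomials of degree below $2J$. Taylor's theorem gives $\|g-A_bg\|_\infty\le Cb^\beta$.

Let $G$ be a primitive of $g$. The same argument shows that $V:=(I-P_b)^JG$ satisfies
$$V'=g-A_bg,\qquad \|V\|_\infty\le Cb^{1+\beta}.$$
Also $\|(I-P_b)g\|_\infty\le Cb^{\min\{\beta,1\}}$ and $\|(I-P_b)G\|_\infty\le b$. Hence $H_bg-g$ has supremum norm at most $Cb^{\min\{\beta,1\}}$ and has a primitive bounded by $Cb$.

Assume $x\ge0$; the other half-line is symmetric. For a bounded $C^1$ function $U$ with bounded derivative, integration by parts gives
$$\Big|\int_x^\infty\gamma U'\Big|\le2\|U\|_\infty\gamma(x).$$
Using both half-lines, we obtain $|\langle g-A_bg\rangle|\le Cb^{1+\beta}$. Together with $\int_x^\infty\gamma\le C\gamma(x)$, these bounds prove every claim except the last.

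For the last claim, only the dilation of the bounded function $\phi:=H_bg$ remains to be controlled. A change of variables gives
$$
\int_x^\infty\gamma(u)\big[\phi(u/a_b)-\phi(u)\big]du=\int_x^\infty\big[\gamma(u)-a_b^{-1}\gamma(u/a_b)\big]\phi(u/a_b)\,du-\int_x^{x/a_b}\gamma\phi .
$$
Since $\gamma(u/a_b)=\gamma(u)e^{-b^2u^2/(2v^2)}$, the bracket on the right has absolute value at most $Cb^2(1+u^2)\gamma(u)$. Both terms are therefore bounded by $Cb^2(1+x)\gamma(x)$. ∎

**Lemma 7 (Displacement).** Let $g_0,g_1:\mathbb R\to[1/(2B),2B]$ be continuous with $\langle g_0\rangle=\langle g_1\rangle$. Define $z(x)$ by $\int_{-\infty}^{z(x)}\gamma g_1=\int_{-\infty}^x\gamma g_0$. Then $z$ pushes $\gamma g_0$ to $\gamma g_1$, and
$$|z(x)-x|\le C\,\mathcal I(g_0-g_1)(x)\le C.$$

*Proof.* The pushforward property follows from the definition. Let $\Phi$ be the distribution function of $\gamma$, and put $\kappa:=(2B)^{-2}$. Comparing the masses of both tails gives $\Phi(z)\ge\kappa\Phi(x)$ and $1-\Phi(z)\ge\kappa(1-\Phi(x))$. Thus $\Phi(z)=\kappa\Phi(x)+(1-\kappa)u$ for some $u\in[0,1]$.

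The function $\gamma\circ\Phi^{-1}$ is nonnegative, and it is concave because its derivative is $-\Phi^{-1}/v$. Hence $\gamma(z)\ge\kappa\gamma(x)$. By unimodality, $\gamma\ge\kappa\gamma(x)$ between $x$ and $z$. The first bound now follows from $\int_x^z\gamma g_1=\int_{-\infty}^x\gamma(g_0-g_1)$. The second follows from $\int_{|x|}^\infty\gamma\le C\gamma(x)$. ∎

### A.2 An Exact Chain

Write $\bar M:=M/C_0$. The constants in this subsection do not depend on $C_0$ or $C_*$, provided that $\bar M\ge R$ and $b_N$ is below a small constant. We fix $C_0$ in Step 3, and then take $C_*$ large enough to ensure both conditions.

We first record some properties of the grid. If $2\le N\le N_n$, then $b_2^\beta=\delta_{N-1}>\varepsilon_n$, so $b_1\ge\Omega^{-1-\beta}/n\ge n^{-2}$. If $N=1$, then $b_1\ge1/n$. Since also $b_k\le b_{k+1}/R$ for $k<N$,
$$
b_1\ge n^{-2},\qquad N\le\log n,\qquad T\le1,\qquad t_{k+1}\ge2t_k,\qquad h_k\asymp\sigma_{t_k}^2\asymp b_k^2 . \tag{8}
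$$

*Step 1: intermediate densities.* For a function $g$ on $\mathbb R^D$, let $|g|_j$ be the supremum of the $\mathcal H^\beta$ norms of its restrictions to lines in direction $j$. Each operator of Appendix A.1 integrates against signed measures of bounded total mass. Such operators commute when they act on different coordinates. Acting on a coordinate other than $j$, they increase $|g|_j$ by at most a constant factor. The same is true of $A_b$ and $\bar A_b$ acting on coordinate $j$ itself.

Obtain $f_1$ from $f$ by applying $\bar A_{1/\Omega}$ in every $x$-coordinate and $A_{1/\Omega}$ in every $y$-coordinate. By Lemma 6 and (7),
$$\|f_1-f\|_\infty\le C\varepsilon_n,\qquad |f_1|_j\le C,\qquad \int\gamma_df_1(\cdot,y)=1.$$

Set $b_{N+1}:=1$, and interpret $\bar A_{b_{N+1}}$ as the averaging operator $g\mapsto\langle g\rangle$. For $1\le k\le N$ and $0\le j\le d$, obtain $g_{k,j}$ from $f_1$ by applying $\bar H_{b_k}$ in coordinates $1,\dots,j$ and $\bar A_{b_{k+1}}$ in coordinates $j+1,\dots,d$. In particular, $g_{N,0}=1$. Obtain $\bar g=g_{0,0}$ by applying $\bar A_{b_1}$ in all $d$ coordinates. Then $\|\bar g-f\|_\infty\le C(\delta_N+\varepsilon_n)$.

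By Lemma 6, each of these applications enlarges the interval of values by at most $Cb_N^{\min\{\beta,1\}}$. Hence all these functions take values in $[1/(2B),2B]$.

*Step 2: transports.* Fix $y$ and all coordinates other than $x_j$. On this line, $g_{k,j-1}=\bar A_{b_{k+1}}g$ and $g_{k,j}=\bar H_{b_k}g$ for a common function $g$ with $\|g\|_{\mathcal H^\beta}\le C$. Their $\gamma$-means agree by (7). Let $\Theta_{k,j}$ apply the map of Lemma 7 to $x_j$ and leave the other coordinates unchanged.

The composition $\Theta_k:=\Theta_{k,d}\circ\dots\circ\Theta_{k,1}$ pushes $\gamma_dg_{k,0}$ to $\gamma_dg_{k,d}$. Each coordinate moves only once, so Lemmas 6 and 7 give
$$
\|\Theta_k(x,y)-x\|_\infty\le C\big(b_{k+1}^{1+\beta}+b_k+b_k^2\|x\|_\infty\big). \tag{9}
$$
Define $m_N(x,y):=a_{b_N}\Theta_N(\sqrt v\,x,y)$, and $m_k:=a_{b_k}\Theta_k$ for $k<N$. Put
$$
s_k^*(x,y):=\frac{m_k(x,y)-e^{h_k}x}{2(e^{h_k}-1)}.
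$$
By (4), the update (1) with this drift is $\widehat x_{k-1}=m_k(\widehat x_k,y)+a_{b_k}b_k\xi_k$. We know that $\sqrt v\,\widehat x_N$ has density $\gamma_dg_{N,0}$. By (7) and induction, $\widehat x_k$ has density $\gamma_dg_{k,0}$ for every $k<N$. The output density is therefore exactly $\bar p=\gamma_d\bar g$.

*Step 3: the envelope.* We claim that
$$\|m_k(x,y)-e^{h_k}x\|_\infty\le C\bar Mb_k(1+\|x\|_\infty/R).$$
If $k<N$ or $v=1$, this follows from (9), because $b_{k+1}^{1+\beta}=\bar Mb_k$, $|e^{h_k}-a_{b_k}|\le Cb_k^2$ and $\bar M\ge R$. If $k=N$ and $v\ne1$, the left side is at most $C(1+\|x\|_\infty)$, while $\bar Mb_N=\sqrt{\log n}\asymp R$. This proves the claim. By (8), a sufficiently large $C_0$ now gives
$$
\sigma_{t_k}\|s_k^*(x,y)\|_\infty\le\tfrac12M\big(1+\|x\|_\infty/R\big). \tag{10}
$$
In particular, $s_k^*$ obeys (2) on $\mathcal X$.

### A.3 Network Realization

We use Proposition 3 of Yarotsky (2017): multiplication on $[-1,1]^2$ can be approximated to error $\eta$ by a ReLU network of depth and size $O(\log(1/\eta))$. The weights of that network are bounded by a constant. The next lemma is the local Taylor construction of the same paper with growing degree; compare Gao and Jiao (2026).

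**Lemma 8 (Analytic functions).** Suppose $G:\mathbb R^D\to\mathbb R$ satisfies
$$\|\partial^\alpha G\|_\infty\le C_1\,\alpha!\,(C_1\Omega)^{|\alpha|}\quad\text{for all multi-indices }\alpha. \tag{11}$$
Fix $A>0$, and let $R'=O(\sqrt{\log n})$. Some ReLU network approximates $G$ to error $n^{-A}$ on $[-R',R']^D$ with depth $O(\log^2n)$, size $\widetilde O(\Omega^D)$ and polynomially bounded weights.

*Proof.* Use a lattice of mesh $\varrho:=1/(2DC_1\Omega)$ and the partition of unity by tensor products of hat functions. On the support of each product, the Taylor polynomial of degree $m-1$ at its center has error at most $C_1\sum_{|\alpha|=m}(2D)^{-m}\le C_12^{-m}$. Take $m=O(\log n)$ so that this is at most $n^{-A}/2$.

The resulting approximation is a sum of $\widetilde O(\Omega^D)$ terms. Each is a coefficient bounded by $C_1$ times at most $m+D$ factors. Every factor is a hat function or a rescaled coordinate $z_i/\varrho-j_i$, and the latter may be clipped to $[-1,1]$ without changing the term. Compute each product by successive approximate multiplications, clipping after each one, with $\eta$ a sufficiently small power of $1/n$. ∎

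*Step 1: distribution functions.* The Hermite formula gives $\|(P_bg)^{(i)}\|_\infty\le\sqrt{i!}\,b^{-i}\|g\|_\infty$, so $f_1$ satisfies (11). Convolution, averaging and bounded dilation preserve (11), up to the constant. Hence every $g_{k,j}$ satisfies it. Since $\|\gamma^{(i)}\|_\infty\le C^{i+1}i!$, Leibniz's rule gives (11) for
$$
\Gamma_0(x,y):=\int_{-\infty}^{x_j}\gamma\,g_{k,j-1},\qquad \Gamma_1(x,y):=\int_{-\infty}^{x_j}\gamma\,g_{k,j},
$$
where the integrals are taken in coordinate $j$.

*Step 2: inversion.* The new coordinate $z^*$ produced by $\Theta_{k,j}$ is the root of $G(z):=\Gamma_1(z,x_{-j},y)-\Gamma_0(x,y)$. On any input box of radius $O(\sqrt{\log n})$, Lemma 7 gives $|z^*|\le R'$ for some $R'=O(\sqrt{\log n})$. Moreover, $G'\ge\gamma(R')/(2B)\ge n^{-C}$ on $[-R',R']$.

Let $\widetilde G$ be a network within $\eta$ of $G$, as provided by Lemma 8. Starting from $z_0=0$, iterate
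$$
z_{i+1}:=z_i-2^{-i-1}R'\,\operatorname{clip}_{[-1,1]}\big(\widetilde G(z_i)/\eta\big).
$$
All iterates lie in $[-R',R']$. If $|z_i-z^*|\ge\eta':=2\eta n^C$, the clipped value equals the sign of $z_i-z^*$, and the update is a bisection step. Otherwise $z_i$ is within $\eta'$ of the root and moves by at most $2^{-i-1}R'$. In both cases, induction gives $|z_i-z^*|\le2^{-i}R'+\eta'$.

Thus $O(\log n)$ iterations compute $\Theta_{k,j}$ to any fixed inverse-polynomial accuracy. Implicit differentiation shows that $\Theta_{k,j}$ is $n^C$-Lipschitz on these boxes, so such accuracy survives the $d$ compositions. By (8), it also survives division by $2(e^{h_k}-1)$. We obtain networks $u_k$ of depth $O(\log^3n)$ and size $\widetilde O(\Omega^D)$, with polynomially bounded weights, such that
$$\|u_k-s_k^*\|_\infty\le n^{-3}\quad\text{on }\mathcal X\times\mathcal Y.$$

*Step 3: one network for all times.* Let $\psi_k(t):=(1-4|t-t_k|/t_k)_+$. These functions have disjoint supports by (8). They satisfy $\psi_k(t)\le\sigma_{t_k}/\sigma_t$, since concavity of $\sigma_t^2$ gives $\sigma_{t_k}/\sigma_t\ge t_k/t$ for $t\ge t_k$.

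Clip each coordinate of $u_k(x,y)$ to $\pm M\psi_k(t)/\sigma_{t_k}$, and sum over $k$. Clipping $a$ to $\pm w$ is the ReLU expression $(a+w)_+-(a-w)_+-w$. The resulting network $\widetilde s$ satisfies (2), and it belongs to $\mathcal F$ when $C_K$ is large enough. By (10), clipping does not increase the error on $\mathcal X\times\mathcal Y$.

*Step 4: the output law.* Along the exact chain, each state is standard Gaussian or has density at most $2B\gamma_d$. The KL chain rule, (6), (8) and (10) give
$$
\mathrm{KL}(\bar p\|p_{\widetilde s})\le\sum_{k=1}^N\frac{\theta_k^2}2\,\mathbb E\|s_k^*-\widetilde s_k\|^2(\widehat x_k,y)\le Cn^{-6}+CNM^2n^{-7}\le n^{-4}.
$$
This proves Proposition 2. ∎

## B Proof of Theorem 3

For densities $p,p'$, we have $\int p\log_+(p/p')\le\mathrm{KL}(p\|p')+\mathrm{TV}(p,p')$. Every pair $(\bar p,\widetilde s)$ from Proposition 2 satisfies $q_0\le2B^2\bar p$, whichever element of $\mathcal Q$ it was built from. Pinsker's inequality therefore gives
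$$
\int q_0\log_+\frac{\bar p}{p_{\widetilde s}}\le Cn^{-2}\qquad\text{for all }y\in\mathcal Y. \tag{12}
$$

### B.1 The Plug-In Estimator

Write $\|\cdot\|_*$ for the $L^2$ norm under the product of $\gamma_d$ and the law of $y$. On a fixed box in $\mathbb R^D$, a Hölder ball has supremum-norm entropy at most $C\eta^{-D/\beta}$ at every radius $\eta>0$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For each $j\in\mathbb Z^d$, apply this bound at radius $\varepsilon_n(1+\|j\|)^{2\beta}$ on the product of $j+[0,1]^d$ and a box containing $\mathcal Y$. Only finitely many of these covers need more than one ball. Their entropies sum to at most
$$C\varepsilon_n^{-D/\beta}\sum_j(1+\|j\|)^{-2D}\le Cn\varepsilon_n^2.$$
Choose one element of $\mathcal Q$ from each nonempty cell of the joint cover. This gives a $C\varepsilon_n$-net $\mathcal G\subset\mathcal Q$ for $\|\cdot\|_*$, independent of the law of $y$, with $\log|\mathcal G|\le Cn\varepsilon_n^2$.

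Let $\widehat f$ minimize over $\mathcal G$ the empirical mean of
$$l_g(x,y):=\int\gamma_d(u)g(u,y)^2du-2g(x,y).$$
The variable $l_g-l_f$ is bounded, has mean $\|g-f\|_*^2$, and has second moment at most $C\|g-f\|_*^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ its empirical mean is within $\frac12\|g-f\|_*^2+C\varepsilon_n^2$ of its mean for all $g\in\mathcal G$. On this event, $\|\widehat f-f\|_*^2\le C\varepsilon_n^2$.

Let $\widehat s$ and $\bar g$ be given by Proposition 2 for $\widehat f$. By (12) and the inequality $\mathrm{KL}\le\chi^2$,
$$
\mathbb E_y\mathrm{KL}(q_0\|p_{\widehat s})\le2B\|f-\bar g\|_*^2+Cn^{-2}\le C(\varepsilon_n^2+\delta_N^2).\qquad∎
$$

### B.2 Maximum Likelihood

We use the classical likelihood-ratio argument (Barron and Cover, 1991; Wong and Shen, 1995).

*Step 1: a cover of the output densities.* The last Gaussian kernel in (1) is bounded by $Cb_1^{-d}$ and is $Cb_1^{-d-1}$-Lipschitz in its mean. At a common state, the $k$th kernels of two drifts $s,s'$ are within $\theta_k\|s_k-s_k'\|$ in TV. Coupling the two chains step by step gives
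$$
\sup_x|p_s-p_{s'}|(x\mid y)\le Cb_1^{-d}\sum_k\theta_k\,\mathbb E\|s_k-s'_k\|(\widehat x_k,y),
$$
where $\widehat x_k$ is driven by $s$. By (2) and (8), $\mathbb E\|\widehat x_k\|\le CNM$.

Suppose the parameters of two networks with the same architecture differ by at most $\eta$. Induction over the layers shows that their outputs at $z$ differ by at most $\eta e^{C\log^8n}(1+\|z\|)$. For each sparsity pattern, partition the parameters into cells of side $\eta=e^{-C'\log^8n}$, with $C'$ large. Choose a member of $\mathcal F$ from each cell that contains one. We obtain $\mathcal F_0\subset\mathcal F$ with
$$\log|\mathcal F_0|\le CK\log^{17}n,$$
such that every $s\in\mathcal F$ has a representative $s'\in\mathcal F_0$ with $|p_s-p_{s'}|\le n^{-2}$ on $\mathbb R^d\times\mathcal Y$.

*Step 2: a uniform likelihood bound.* Put $\mathsf h^2(s):=1-\mathbb E_y\int\sqrt{q_0p_s}$. Since $\int\sqrt{q_0}\le C$ and $|\sqrt{p_s}-\sqrt{p_{s'}}|\le1/n$,
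$$
|\mathsf h^2(s)-\mathsf h^2(s')|\le\frac Cn,\qquad \mathbb E\,\frac{\sqrt{p_{s'}}+1/n}{\sqrt{q_0}}(x^i\mid y^i)\le1-\mathsf h^2(s')+\frac Cn.
$$
Apply Markov's inequality to the product over $i$, and take a union bound over $\mathcal F_0$. With probability at least $1-1/n$, every $s\in\mathcal F$ satisfies
$$
n\,\mathsf h^2(s)\le\frac12\sum_i\log\frac{q_0}{p_s}(x^i\mid y^i)+\log|\mathcal F_0|+C\log n. \tag{13}
$$

*Step 3: the comparator.* Take $(\bar p,\widetilde s)$ from Proposition 2 for the true $f$. Then
$$\mathbb E\,\frac{q_0}{\bar p}(x^i\mid y^i)=1+\mathbb E_y\chi^2(q_0\|\bar p)\le1+C(\delta_N^2+\varepsilon_n^2).$$
Apply Markov's inequality to the product of these ratios, and separately to the sum of the terms bounded in (12). With probability at least $1-C/n$,
$$
\sum_i\log\frac{q_0}{p_{\widetilde s}}(x^i\mid y^i)\le Cn(\delta_N^2+\varepsilon_n^2)+\log n+1.
$$
The corresponding sum for $\widehat s$ is larger by at most $1$. Hence (13) gives $\mathsf h^2(\widehat s)\le Ce_n^2$. The TV bound follows from $\mathbb E_y\mathrm{TV}^2\le2\mathsf h^2$.

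*Step 4: the KL bound.* By (2) and (8), $\theta_k\|s_k\|\le CM$. Lemma 1 and Jensen's inequality then give, for every $s\in\mathcal F$,
$$\log(q_0/p_s)\le C+\mathbb E\Lambda\le C(\|x\|^2+NM^2).$$
Apply the elementary inequality $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$ with $u=q_0/p_s$, and integrate against $p_s$. This yields
$$
\mathrm{KL}(q_0\|p_s)\le C(R^2+NM^2)\int(\sqrt{q_0}-\sqrt{p_s})^2+C\int_{\mathcal X^c}q_0\log_+\frac{q_0}{p_s}.
$$
The last term is at most $1/n$ by (6). Since $R\le M$, averaging over $y$ completes the proof. ∎

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

*Step 1: the target.* Let
$$
f^*(x,y):=1+c_0\sum_{i\ge1}i^{-2}2^{-i\beta}\sin(2^ix_1).
$$
The functions $2^{-i\beta}\sin(2^ix_1)$ are odd and have uniformly bounded $\mathcal H^\beta$ norms. Hence $f^*\in\mathcal Q$ for small $c_0>0$. For $\omega,\omega'>0$,
$$
\int\gamma(u)\sin(\omega u)\sin(\omega'u)\,du=\tfrac12\big(e^{-v(\omega-\omega')^2/2}-e^{-v(\omega+\omega')^2/2}\big)\ge0.
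$$
Keeping only the diagonal term, we obtain for every $\omega\in\{2,4,8,\dots\}$
$$
\int\gamma_df^*\sin(\omega x_1)\,dx\ge\mu(\omega):=c\,\omega^{-\beta}(\log\omega)^{-2}. \tag{14}
$$

*Step 2: oscillations of the output.* Let $X$ be the first coordinate of $\widehat x_0$. Put $\tau_k:=\sqrt{e^{2t_k}-1}$ for $0\le k\le N$, and $\tau_{N+1}:=1$. Unrolling (1), the drifts of the last $k$ steps contribute
$$
U_k:=\sum_{j\le k}2(e^{t_j}-e^{t_{j-1}})\,[s_j(\widehat x_j,y)]_1
$$
to $X$. Since $\sigma_t$ is increasing, (2) gives
$$
|U_k|\le2M\int_0^{t_k}\frac{e^t}{\sigma_t}\,dt=2M\tau_k. \tag{15}
$$

For $k<N$, the variable $X-U_k$ is the sum of two independent terms. One is a function of $\widehat x_N,\xi_N,\dots,\xi_{k+2}$. The other is the direct contribution of $\xi_{k+1},\dots,\xi_1$, which is Gaussian with variance $\tau_{k+1}^2$. For $k=N$, the variable $X-U_N$ is a centered Gaussian with variance $1+2\tau_N^2\ge\tau_{N+1}^2$. In both cases,
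$$|\mathbb E\sin(\omega(X-U_k))|\le e^{-\omega^2\tau_{k+1}^2/2}.$$
Combining this with (14) and (15) gives
$$
\mu(\omega)\le2\Delta+e^{-\omega^2\tau_{k+1}^2/2}+2M\omega\tau_k,\qquad0\le k\le N. \tag{16}
$$

*Step 3: the recursion.* Suppose $\tau_{j+1}\ge e^{-\ell}$ for some $\ell\ge0$. Choose a dyadic $\omega$ between $Ae^\ell(1+\ell)$ and $2Ae^\ell(1+\ell)$. For a sufficiently large constant $A$, the exponential term in (16) at index $j$ is at most $e^{-A^2(1+\ell)^2/2}\le\mu(\omega)/3$. Hence either $\Delta\ge\mu(\omega)/6$ or $\tau_j\ge\mu(\omega)/(6M\omega)$. In other words, either
$$
\log(1/\Delta)\le\beta\ell+C\log(2+\ell), \tag{17}
$$
or $\tau_j\ge e^{-\ell'}$, where
$$
\ell':=(1+\beta)\ell+\log M+C\log(2+\ell). \tag{18}
$$

Now suppose that $\tau_{k+1}\ge1/u$ for some $0\le k\le N$ and $1\le u\le M$. Iterate (18) from $\ell_0=\log u$ to obtain an increasing sequence $(\ell_i)$. Because $\tau_0=0$, the alternative (17) must hold at some $\ell_i$ with $i\le k$.

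A crude induction gives $2+\ell_i\le C^{i+1}\log M$. For $M\ge16$, this implies $\log(2+\ell_i)\le C(i+1)\log\log M$. Insert this bound into (18) and (17), and use $\sum_i(i+1)(1+\beta)^{-i}<\infty$. The result is
$$
\log(1/\Delta)\le\beta(1+\beta)^k\log u+E_k\log M+C(1+\beta)^k\log\log M. \tag{19}
$$
Taking $k=N$ and $u=1$ proves part (a). It also proves part (b) when $v=1$.

*Step 4: the cost of changing the variance.* Let $v\ne1$ and $\Delta\le\alpha:=\varepsilon_n^{1/2}$. We claim that $\tau_N\ge c\sqrt{\log n}/M$. Since $M\ge\sqrt{\log n}$, we may assume that $\tau_N$ is so small that $w:=\sqrt{1+2\tau_N^2}$ satisfies $w\le2$ and $|w-\sqrt v|\ge|1-\sqrt v|/2$.

Define $z_p$ by $\mathbb P(|Z|>z_p)=p$. Because $f^*-1$ is odd, $|x_1|$ has the law of $\sqrt v|Z|$ under the target. Hence
$$\alpha\le\mathbb P(|X|>\sqrt v\,z_{2\alpha})\le3\alpha.$$
By Step 2, $X$ is within $2M\tau_N$ of a variable with law $\mathcal N(0,w^2)$. Therefore
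$$
wz_{3\alpha}-2M\tau_N\le\sqrt v\,z_{2\alpha}\le wz_\alpha+2M\tau_N .
$$
Each of the three quantiles equals $(1+o(1))\sqrt{2\log(1/\alpha)}$, which is of order $\sqrt{\log n}$. The separation of $w$ from $\sqrt v$ proves the claim.

Finally, apply (19) with $k=N-1$ and $u=CM/\sqrt{\log n}\in[1,M]$. Since $\beta(1+\beta)^{N-1}+E_{N-1}=E_N$, this proves part (b). ∎

### C.2 Proof of Theorem 5

Since $r\le M$, we have $\log M_{\mathrm{eff}}\ge(\log M)/(1+\beta)$. Thus $\log\log M=o(\log M_{\mathrm{eff}})$, uniformly over the range (3).

For (a), equation (5) gives
$$\log(1/\delta_N)\ge(1+\beta)^N\log(M_{\mathrm{eff}}/C_0)-\log M.$$
If $N\ge\lambda_n+\eta$, the right side is at least
$$(1-o(1))(1+\beta)^\eta\log(M/\varepsilon_n)-\log M\ge\log(1/\varepsilon_n).$$
Hence $N_n\le\lceil\lambda_n+\eta\rceil$, and Theorem 3(a) applies with $N=N_n$.

For (b), fix $y$ and let $N\le\lambda_n-\eta$. By Theorem 4(b), either $\Delta>\varepsilon_n^{1/2}$ or
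$$
\log(1/\Delta)\le(1+o(1))(1+\beta)^N\log M_{\mathrm{eff}}-\log M\le(1+\beta)^{-\eta/2}\log(1/\varepsilon_n).
$$
Take $c_\eta:=\min\{1/2,\,1-(1+\beta)^{-\eta/2}\}$ and average over $y$.

Finally, let $M=C_*\sqrt{\log n}$. Then $\log(M/\varepsilon_n)\sim\frac{\beta}{D+2\beta}\log n$. Also, $\log M_{\mathrm{eff}}\sim\frac12\log\log n$ if $v=1$, and $\log M_{\mathrm{eff}}\sim\frac1{2(1+\beta)}\log\log n$ otherwise. Substituting these into the definition of $\lambda_n$ gives the stated expansion. ∎
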